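\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\te}{\theta}
\newcommand{\ust}{^{\star}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Reward Biased Maximum Likelihood Estimation in Constrained MDPs:\\
A Correction and a Short Regret Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh~\cite{singh} states logarithmic bounds on the reward and cost regrets of
Reward Biased Maximum Likelihood Estimation (RBMLE) in constrained MDPs. We show
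that the statement is false for the episode lengths $2^k$ prescribed there. When
an episode instead ends as soon as a visit count doubles, we give a short,
self-contained proof of both bounds, with the stated constants.
\end{abstract}

\section{Introduction}

Let $x(t)\in X$ and $u(t)\in U$, $t\ge1$, be the state and action of a finite
controlled Markov chain, which moves from $x$ to $y$ under action $u$ with an
unknown probability $p(x,y,u)$. Each step earns $r(x,u)$ and costs $c(x,u)$. The
aim is to maximize the average reward while keeping the average cost at most
$c_{ub}$. RBMLE, which goes back to Kumar and Becker~\cite{kb}, acts on a model
that maximizes the log-likelihood plus a multiple of the attainable reward.

Theorem~13 of~\cite{singh}, which extends the unconstrained analysis
of~\cite{mete}, asserts that the expected reward and cost regrets of RBMLE at
every time $T$ are at most
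\begin{equation}\label{eq:claim}
2|X||U|T_p\bigl(c_1n_c+K(T)\bigr)+|X||U|+\frac{8}{|X|^2|U|}+T_p\log_2T .
\end{equation}
Here $T_p$ and $\kappa_p$ are constants of the chain, $K(T)=\lceil\log_2T\rceil$,
$n_c=O(\log T)$, and $c_1$ is some constant below $11/\kappa_p^2$.

\emph{This cannot be proved for the algorithm as printed.} Its $k$-th episode
lasts $2^k$ steps, and on that schedule every rule for selecting policies fails
on a two-state example (Proposition~\ref{prop:false}). We therefore end episodes
by the count-doubling rule of UCRL2~\cite{jaksch}, which is essentially the rule
used in the experiments of~\cite{mete}. With this change we prove~\eqref{eq:claim}
with $c_1=10/\kappa_p^2$, for the same estimator, bias and range of parameters
(Theorem~\ref{th:main}).

The proof has two main steps. Balancing the flow across one cut of the state
space shows that a non-optimal policy keeps visiting pairs $(x,u)$ where the
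selected model is wrong. Such visits raise the minimum of the penalized negative
log-likelihood, which has only $O(\log T)$ room to grow. This replaces the policy
indices, the entrywise confidence intervals, both Pinsker inequalities and the
separate treatment of infeasible policies in~\cite{singh}. The perturbation
theorem of~\cite{cho} and the visit-count concentration of~\cite{auer}, imported
there, are not needed either. We know of no other argument for~\eqref{eq:claim}.
The later analyses of biased likelihoods in~\cite{hung,mex} give
$\tilde O(\sqrt T)$ bounds in discounted and episodic models.

\section{System Model}

Rewards and costs lie in $[0,1]$, and $x(1)$ is fixed. A stationary policy $\pi$
takes action $u$ in state $x$ with probability $\pi(x,u)$. Under transition
probabilities $\te$, the long-run average of a function $f$ is
\[
\bar f(\te,\pi)=\sum_{x,u}\nu(x)\pi(x,u)f(x,u),
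\]
where $\nu$, the Ces\`aro limit of the state distributions, is an invariant law
of the chain. The learner uses a finite set $\Pi_F$ of stationary, possibly
randomized policies, at least one of which is feasible, i.e., has
$\bar c(p,\pi)\le c_{ub}$. Let $r\ust(p)$ be the largest average reward of a
feasible policy in $\Pi_F$, and $\Pi\ust(p)$ the set of feasible policies in
$\Pi_F$ attaining it.

\begin{definition}[Mixing time]
Let $\tau^\pi_{x,y}\ge1$ be the number of steps needed to reach $y$ from $x$
under $(p,\pi)$, a return time if $x=y$. Then
$T_p:=\max_{\pi,x,y}\bE\tau^\pi_{x,y}$, with $\pi$ ranging over stationary
policies.
\end{definition}

\begin{definition}[Gap]\label{def:gap}
$\Delta_{\min}\in(0,1]$ is any number such that each
$\pi\in\Pi_F\setminus\Pi\ust(p)$ satisfies\footnote{The symbol $\Delta_{\min}$ is
used but not defined in~\cite{singh}. Our definition admits the smaller of the
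cost gap and the gap between the two best feasible reward values. The latter is
the reward gap used in the proof of Corollary~10 there, and in~\cite{mete}.}
\[
\bar r(p,\pi)\le r\ust(p)-\Delta_{\min}
\qquad\text{or}\qquad
\bar c(p,\pi)\ge c_{ub}+\Delta_{\min}.
\]
\end{definition}

\begin{assumption}\label{as}
As in~\cite{singh}, $T_p<\infty$ and the support of $p$ is known. We write
$\Theta$ for the set of all transition probabilities that vanish wherever $p$
does, and $p_{\min}$ for the least positive entry of $p$.
\end{assumption}

\noindent\textbf{Learning Regrets.} We bound the expectations of
\[
\cR_r(T):=\sum_{t=1}^T\bigl(r\ust(p)-r(x(t),u(t))\bigr),\qquad
\cR_c(T):=\sum_{t=1}^T\bigl(c(x(t),u(t))-c_{ub}\bigr).
\]
The cost regret of~\cite{singh} is measured against a larger budget, so it is at
most $\cR_c(T)$.

\section{The RBMLE-Based Learning Algorithm}

Time is split into episodes $\cE_k=\{\tau_k,\dots,\tau_{k+1}-1\}$, with
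$\tau_1=1$. Let $n_k(x,u)$ count the visits to $(x,u)$ before $\tau_k$, and let
$\hat p_k(x,u)$ be the empirical law of the states that followed them. The bias
is that of~\cite{singh}:
\begin{equation}\label{eq:alpha}
\alpha(t):=a\log\bigl(t^b|X|^2|U|\bigr),\qquad b>2,\qquad
a>\frac{|X|^3|U|}{2p_{\min}\Delta_{\min}}.
\end{equation}
Episode $k$ proceeds as follows.
\begin{enumerate}
\item[(i)] Choose $(\te_k,\pi_k)$ in
$\cA:=\{(\te,\pi)\in\Theta\times\Pi_F:\bar c(\te,\pi)\le c_{ub}\}$ to
maximize\footnote{Equation~(9) of~\cite{singh} has all stationary policies in its
inner maximum. We follow Section~2 of that paper, which restricts policies to
$\Pi_F$ for the regret analysis; its Lemma~6 also needs $\te_k$ and $\pi_k$ to be
computed from the same class. As there, a maximizer is assumed to exist.
Compactness provides one if the invariant law of a reducible chain is also
optimized over, and our proofs cover that convention too.}
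\[
\alpha(\tau_k)\,\bar r(\te,\pi)
-\sum_{x,u}n_k(x,u)\,KL\bigl(\hat p_k(x,u),\te(x,\cdot,u)\bigr).
\]
\item[(ii)] Follow $\pi_k$ until some pair $(x,u)$ has been visited
$\max\{n_k(x,u),1\}$ times within the episode.
\end{enumerate}
Rule (ii) replaces $|\cE_k|=2^k$. It has three standard consequences:
\begin{equation}\label{eq:doubling}
n_{k+1}(x,u)\le2n_k(x,u)+1,\qquad |\cE_k|\le\tau_k,\qquad
\#\{k:\tau_k\le T\}\le1+|X||U|K(T).
\end{equation}
Indeed, before its last step an episode visits each pair at most $n_k(x,u)$
times, and these counts sum to $\tau_k-1$. A pair that has ended $j\ge1$ episodes
before time $T$ has at least $2^{j-1}$ and fewer than $T$ visits, so $j\le K(T)$.

\medskip
\noindent\textbf{Likelihood Description of RBMLE.} For $1\le s\le t$ put
\[
L_{s,t}(\te):=\sum_{i=s}^{t-1}\log\frac{p(x(i),x(i+1),u(i))}{\te(x(i),x(i+1),u(i))}
\in(-\infty,\infty].
\]
The Kullback--Leibler sum in (i) equals $L_{1,\tau_k}(\te)$ up to a term free of
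$\te$. Hence $(\te_k,\pi_k)$ attains
\begin{equation}\label{eq:V}
V_k:=\min_{(\te,\pi)\in\cA}
\Bigl\{\alpha(\tau_k)\bigl(1-\bar r(\te,\pi)\bigr)+L_{1,\tau_k}(\te)\Bigr\}
\le\alpha(\tau_k)\bigl(1-r\ust(p)\bigr),
\end{equation}
where the inequality comes from taking $\te=p$ and $\pi\in\Pi\ust(p)$.

\section{Preliminary Results}

If $p_{\min}=1$, then $\Theta=\{p\}$ and there is nothing to learn. In this
section we assume otherwise, so that $p_{\min}\le1/2$ and $|X|\ge2$. Set
\[
d:=|X|^2|U|\ge4,\qquad \lambda(t):=\frac da\,\alpha(t),\qquad
v:=\frac{p_{\min}\Delta_{\min}}{|X|}\le\frac14,\qquad
\eta:=\frac{\Delta_{\min}-d/a}{|X|-1}.
\]
The condition on $a$ in~\eqref{eq:alpha} reads $d/a<2v$. Since
$2v\le\Delta_{\min}/|X|$, it gives
\begin{equation}\label{eq:const}
\alpha(t)\ge1,\qquad \lambda(t)\le2v\,\alpha(t),\qquad
\Delta_{\min}/|X|\le\eta<1,\qquad v^2\le\eta^2p_{\min}/2 .
\end{equation}
We measure the error of a model at $(x,u)$ by its squared Hellinger distance from
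$p$, ignoring small values:
\[
H_\te(x,u):=\sum_y\Bigl(\sqrt{\te(x,y,u)}-\sqrt{p(x,y,u)}\Bigr)^2\le2,
\qquad w_\te:=\max\{H_\te-v^2,0\}.
\]
Call a time $t$ \emph{good} if $L_{s,t}(\te)\ge-\lambda(t)$ for all $s\le t$ and
$\te\in\Theta$, and call episode $k$ good if $\tau_k$ is. The first lemma is
proved in Section~\ref{sec:lik}.

\begin{lemma}\label{lem:lik}
A time $t$ fails to be good with probability at most $t^{-3}/256$. If $t$ is
good, then
\[
L_{s,t}(\te)\ge\sum_{i=s}^{t-1}H_\te(x(i),u(i))-2\lambda(t)
\qquad\text{for all }s\le t,\ \te\in\Theta .
\]
\end{lemma}

Next, if a model overrates a policy, then running that policy on the true system
meets the model's errors at a definite rate. Flows across cuts also govern the
perturbation bounds of~\cite{solan}. Inequality~\eqref{eq:tv} below is the known
bound on total variation by Hilbert's projective metric~\cite[Theorem~5.1]{cohen};
we include its proof.

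\begin{lemma}\label{lem:cut}
Let $\te\in\Theta$, $\pi\in\Pi_F$ and $f:X\times U\to[0,1]$ satisfy
$e:=\bar f(\te,\pi)-\bar f(p,\pi)\ge(|X|-1)\eta$. Then
$\bar w_\te(p,\pi)\ge\eta^2/(4T_p)$.
\end{lemma}

\begin{proof}
Let $\mu>0$ and $\nu$ be the invariant laws under $(p,\pi)$ and $(\te,\pi)$, and
write $\mu(x,u)=\mu(x)\pi(x,u)$. Number the states $1,\dots,S$ so that
$\rho_x:=\sqrt{\nu(x)/\mu(x)}$ is nonincreasing. Then $\rho_1>1>\rho_S$, because
$e>0$.

\emph{Choosing a cut.} Comparing the averages of $f$ and of $1-f$ gives
$e\le(\rho_1^2-1)\bar f(p,\pi)$ and $e\le(1-\rho_S^2)(1-\bar f(p,\pi))$.
Eliminating $\bar f(p,\pi)$,
\begin{equation}\label{eq:tv}
e\le\frac{(\rho_1^2-1)(1-\rho_S^2)}{\rho_1^2-\rho_S^2}
=\frac{(\rho_1-\rho_S)^2-(1-\rho_1\rho_S)^2}{\rho_1^2-\rho_S^2}
\le\frac{\rho_1-\rho_S}{\rho_1+\rho_S}.
\end{equation}
Hence some $i<S$ has $\rho_i>0$ and
$(\rho_i-\rho_{i+1})/(\rho_i+\rho_{i+1})\ge\eta$. If $\rho_S=0$, take the last
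positive $\rho_i$. Otherwise use $\frac{s-t}{s+t}=\tanh(\frac12\log\frac st)$ and
the subadditivity of $\tanh$ on $[0,\infty)$. Let $B=\{1,\dots,i\}$.

\emph{Balancing the flows.} By invariance, the weights $\mu(x,u)p(x,y,u)$ give
the same mass $\phi$ to the transitions leaving $B$ and to those entering $B$.
Let $\phi_{\rm out}$ and $\phi_{\rm in}$ be the corresponding masses for the
weights $\mu(x,u)\te(x,y,u)$. These two become equal when $\mu$ is replaced by
$\nu=\rho^2\mu$, so $\rho_i^2\phi_{\rm out}\le\rho_{i+1}^2\phi_{\rm in}$. By the
choice of $i$,
\[
(1+\eta)\sqrt{\phi_{\rm out}}\le(1-\eta)\sqrt{\phi_{\rm in}} .
\]
Thus $\sqrt{\phi_{\rm out}}\le(1-\eta)\sqrt\phi$ or
$\sqrt{\phi_{\rm in}}\ge(1+\eta)\sqrt\phi$. Fix a direction for which this holds,
and let $C$ be the set of triples $(x,y,u)$ with $p(x,y,u)>0$ that cross in that
direction. The Euclidean triangle inequality gives
\[
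\sum_C\mu(x,u)\Bigl(\sqrt{\te(x,y,u)}-\sqrt{p(x,y,u)}\Bigr)^2\ge\eta^2\phi ,
\qquad\text{while}\qquad \sum_C\mu(x,u)\le\frac{\phi}{p_{\min}} .
\]
Keeping only the pairs $(x,u)$ that occur in $C$, and using~\eqref{eq:const},
\[
\bar w_\te(p,\pi)\ge\eta^2\phi-v^2\phi/p_{\min}\ge\eta^2\phi/2 .
\]
Finally, $\phi$ is the long-run rate of exits from $B$ under $(p,\pi)$. A round
trip from state $1$ to state $S$ and back contains an exit and has mean length at
most $2T_p$. So $\phi\ge1/(2T_p)$ by the law of large numbers.
\end{proof}

The last lemma bounds the total error that the learner can meet. The comparison
of successive minimizers is in the spirit of the ``be the leader'' argument of
online learning~\cite{kv}.

\begin{lemma}\label{lem:budget}
For every pair $z=(x,u)$, almost surely,
\[
\sum_{k\ \mathrm{good},\ \tau_k\le T}\bigl(n_{k+1}(z)-n_k(z)\bigr)\,w_{\te_k}(z)
\le40\,\alpha(T).
\]
\end{lemma}

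\begin{proof}
Let $l<k$, with $k$ good and $\tau_k\le T$. The pair $(\te_k,\pi_k)$ competes in
the minimum defining $V_l$, and $\alpha$ is increasing. With Lemma~\ref{lem:lik}
this gives
\begin{equation}\label{eq:step}
V_k-V_l\ge L_{\tau_l,\tau_k}(\te_k)
\ge\bigl(n_k(z)-n_l(z)\bigr)H_{\te_k}(z)-2\lambda(T).
\end{equation}
Put $J=\lceil2\log_2(1/v)\rceil$. For $0\le j\le J$, let $k_j$ be the last good
episode begun by time $T$ with $H_{\te_k}(z)>2^{-j}$, or $k_j=1$ if there is
none. Put $k_{-1}=1$ and $N_j=n_{k_j}(z)$. The $k_j$ are nondecreasing. Sum the
outer inequality in~\eqref{eq:step} over $(l,k)=(k_{j-1},k_j)$, noting that it is
trivial when $l=k$. Since $N_{-1}=0$, $V_1\ge0$ and $V_{k_J}\le\alpha(T)$,
\[
\frac12\sum_{j=0}^J2^{-j}N_j\le\sum_{j=0}^J2^{-j}(N_j-N_{j-1})
\le\alpha(T)+2(J+1)\lambda(T)\le9\alpha(T).
\]
The last step uses $J+1\le2\log_2(2/v)\le2/v$ and~\eqref{eq:const}.

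Now $w_\te\le\sum_{j=0}^J2^{-j}\one\{H_\te>2^{-j}\}$, because $H_\te\le2$ and
$2^{-J}\le v^2$. By~\eqref{eq:doubling}, episodes $1,\dots,k_j$ together contain
at most $2N_j+1$ visits to $z$. So the sum in the statement is at most
$\sum_j2^{-j}(2N_j+1)\le36\alpha(T)+2\le40\alpha(T)$.
\end{proof}

\section{Regret Analysis}

In~\eqref{eq:claim}, $n_c$ is the visit threshold of~\cite[(21) and
Corollary~10]{singh}, evaluated at time $T$ as in~\cite{mete}:
\[
n_c=\alpha(T)\Bigl(\frac{g(a)\kappa_p|X|^2}{\beta\Delta_{\min}}\Bigr)^2,\qquad
g(a)=\sqrt{\frac{1+1/a}{2}}+\frac1{\sqrt a},\qquad
0<\beta<1-\frac{|X|^2|U|}{2a\,p_{\min}\Delta_{\min}} .
\]
The conductivity $\kappa_p$ of~\cite[Definition~3]{singh} cancels from $c_1n_c$,
so its value plays no role.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, run RBMLE with the bias~\eqref{eq:alpha} and rules
\textup{(i)--(ii)}. For every $T\ge1$, both $\bE\cR_r(T)$ and $\bE\cR_c(T)$ are
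at most~\eqref{eq:claim} with $c_1=10/\kappa_p^2$. Both are also at most
\begin{equation}\label{eq:new}
\frac{160\,|X|^3|U|\,T_p\,\alpha(T)}{\Delta_{\min}^2}
+T_p\bigl(1+|X||U|K(T)\bigr)+1 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $p_{\min}<1$. Consider the episodes begun by time $T$, and cut
the last one off at $T$. Each contributes at most its length to either regret.
Let $\bE_k$ denote expectation given the history up to $x(\tau_k)$. That history
decides which of the following three cases episode $k$ falls in.

\smallskip
\emph{(i) Episodes with $\pi_k\in\Pi\ust(p)$.} Apply Lemma~\ref{lem:poisson} of
Section~\ref{sec:aux} to $r$ and to $c$. The conditional expected contribution to
either regret is at most $T_p$.

\smallskip
\emph{(ii) Good episodes with $\pi_k\notin\Pi\ust(p)$.} Inserting
$L_{1,\tau_k}(\te_k)\ge-\lambda(\tau_k)$ in~\eqref{eq:V} gives
$\bar r(\te_k,\pi_k)\ge r\ust(p)-d/a$. Also $\bar c(\te_k,\pi_k)\le c_{ub}$. By
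Definition~\ref{def:gap}, one of $f=r$ and $f=1-c$ therefore satisfies
\[
\bar f(\te_k,\pi_k)-\bar f(p,\pi_k)\ge\Delta_{\min}-d/a=(|X|-1)\eta .
\]
Lemma~\ref{lem:cut} gives $\bar w_{\te_k}(p,\pi_k)\ge\eta^2/(4T_p)$. Applying
Lemma~\ref{lem:poisson} to $w_{\te_k}$ and dividing by this average,
\[
\bE_k|\cE_k|\le T_p+\frac{4T_p}{\eta^2}\,
\bE_k\sum_{t\in\cE_k}w_{\te_k}(x(t),u(t)).
\]
By Lemma~\ref{lem:budget}, the sums on the right add up to at most
$40|X||U|\alpha(T)$ over all these episodes.

\smallskip
\emph{(iii) The remaining episodes.} These start at distinct times that are not
good, and $|\cE_k|\le\tau_k$. By Lemma~\ref{lem:lik}, their expected total length
is at most $\sum_{t\ge1}t\cdot t^{-3}/256<1$.

\smallskip
Adding the three cases and counting episodes by~\eqref{eq:doubling}, both
expected regrets are at most
\begin{equation}\label{eq:final}
\frac{160\,|X||U|\,T_p\,\alpha(T)}{\eta^2}+T_p\bigl(1+|X||U|K(T)\bigr)+1 .
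\end{equation}
This gives~\eqref{eq:new}, since $\eta\ge\Delta_{\min}/|X|$. The range of $\beta$
implies $d/a\le(1-\beta)\Delta_{\min}$, so
$\eta\ge\beta\Delta_{\min}/(|X|-1)\ge4\beta\Delta_{\min}/|X|^2$. As
$g(a)^2\ge1/2$, we get $160\alpha(T)/\eta^2\le2c_1n_c$. Hence~\eqref{eq:final} is
at most~\eqref{eq:claim} for $T\ge2$. For $T=1$ both regrets are at most $1$.

If $p_{\min}=1$, every episode falls in case (i), so the same conclusions hold
with the first term of~\eqref{eq:final} omitted.
\end{proof}

\section{Issues with Fixed Episode Lengths}

Part (i) of the proof of~\cite[Theorem~13]{singh} passes from ``$(x,u)$ has at
most $n_c$ visits at time $\tau_k$'' to the same statement at time $T$. This
omits the visits made during $\cE_k$, which can fill half the horizon when
$|\cE_k|=2^k$. A change of measure in the manner of Lai and Robbins~\cite{lr}
shows that no other argument can close the gap.

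Take $X=U=\{0,1\}$, $r(x,u)=x$, $c(x,u)=\one\{x=u\}$ and $c_{ub}=4/5$. Let
$\Pi_F$ consist of the four deterministic policies. Define two systems by
\[
p(x,1,0)=p'(x,1,0)=\tfrac12,\qquad p(x,1,1)=\tfrac14,\qquad p'(x,1,1)=\tfrac34
\qquad(x\in X).
\]
Both satisfy Assumption~\ref{as}, with the same $\Theta$ and $p_{\min}$. The
policy $\pi^0$ that always plays $0$ is feasible and optimal for $p$, with reward
$1/2$. Always playing $1$ is feasible and optimal for $p'$, with reward $3/4$.

\begin{proposition}\label{prop:false}
Consider any learning rule that, for $k=1,2,\dots$, selects $\pi_k\in\Pi_F$ from
the history and follows it for $2^k$ steps. If $\bE_p\cR_r(T)=O(T^\gamma)$ for
some $\gamma\in(0,1)$, then $\liminf_{T}\bE_{p'}\cR_r(T)/T>0$.
\end{proposition}

\begin{proof}
Let $M_u(T)$ count the uses of action $u$ up to time $T$. Then
\[
\bE_p\cR_r(T)=\tfrac14\bE_pM_1(T)+O(1),\qquad
\bE_{p'}\cR_r(T)=\tfrac14\bE_{p'}M_0(T)+O(1).
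\]
If $\pi_k\ne\pi^0$, each step of $\cE_k$ after the first uses action $1$ with
conditional probability at least $1/4$. So
\[
\tfrac14(2^k-1)\,\bP_p(\pi_k\ne\pi^0)\le\bE_pM_1(2^{k+1})=O(2^{\gamma k}),
\]
and some $k_0$ has $\sum_{k\ge k_0}\bP_p(\pi_k\ne\pi^0)\le1/2$. Put
$t_0=\tau_{k_0}$, and let $G_T$ be the event that only action $0$ is used at
times $t_0,\dots,T$. Then $\bP_p(G_T)\ge1/2$. The two systems agree on action
$0$, and $p'\ge p/3$ entrywise. Hence $\bP_{p'}(G_T)\ge3^{-t_0}/2$, and
$\bE_{p'}M_0(T)\ge3^{-t_0}(T-t_0)/2$.
\end{proof}

Choose $a$ large enough for both systems. RBMLE with $|\cE_k|=2^k$ is then one
and the same rule on both, so it violates the logarithmic bound on at least one.
Because the proposition covers every rule, this conclusion does not depend on how
the maximization or the positive constant $\Delta_{\min}$ in~\cite{singh} is
interpreted.\footnote{The formula printed for the reward gap
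in~\cite[Definition~5]{singh} measures the loss from restricting to $\Pi_F$,
which is zero here. To make it positive, add an action with reward $1$, cost $0$
and the transitions of action $0$, used by no policy in $\Pi_F$. The proof is
unchanged.} With $c\equiv0$, the example also contradicts the regret theorem
of~\cite{mete}, which is stated for the same schedule.

\section{Proof of Lemma~\ref{lem:lik}}\label{sec:lik}

We use the method of types~\cite{ct}. For fixed $s$ and $\te\in\Theta$, the
likelihood ratio $e^{-L_{s,t}(\te)}$ has mean $1$, so
$\bP(L_{s,t}(\te)<-\lambda(t))\le e^{-\lambda(t)}$. The minimum of $L_{s,t}$ over
$\Theta$ is attained at the empirical transition probabilities of steps
$s,\dots,t-1$, completed by $p$ on unvisited pairs. These are determined by $d$
counts in $\{0,\dots,t-1\}$, so they lie in a fixed subset of $\Theta$ of size at
most $t^d$. By a union bound over this subset and over $s$, the time $t$ fails to
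be good with probability at most
\[
t^{d+1}e^{-\lambda(t)}=t^{d+1-bd}\,d^{-d}\le t^{-3}/256 .
\]

The second claim is the usual passage from likelihood to Hellinger distance, used
for biased likelihoods in~\cite{mex}. Let
$Z(x,u):=\sum_y\sqrt{p(x,y,u)\te(x,y,u)}=1-H_\te(x,u)/2$, which is positive since
$\te\in\Theta$. Then $q:=\sqrt{p\te}/Z$ belongs to $\Theta$, and
$\log Z\le-H_\te/2$. At a good time, therefore,
\[
-\lambda(t)\le L_{s,t}(q)\le\frac12L_{s,t}(\te)
-\frac12\sum_{i=s}^{t-1}H_\te(x(i),u(i)).\tag*{$\square$}
\]

\section{Auxiliary Results}\label{sec:aux}

The following standard estimate is a version of~\cite[Lemma~2]{auer} for stopping
times, with an error proportional to the average. The passage-time identity in
its proof also underlies~\cite{cho}.

\begin{lemma}\label{lem:poisson}
Run a stationary policy $\pi$ on $p$ from any state. Let $\sigma\ge1$ be a
stopping time of finite mean for the histories $(x(1),u(1),\dots,x(t))$. For
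every $f:X\times U\to[0,\infty)$,
\[
\Bigl|\bE\sum_{t<\sigma}\bigl(f(x(t),u(t))-\bar f(p,\pi)\bigr)\Bigr|
\le T_p\,\bar f(p,\pi).
\]
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of the state and $\mu$ its invariant law. Write
$\bar f=\bar f(p,\pi)$ and $f_\pi(y)=\sum_u\pi(y,u)f(y,u)$. Put
$m(x,y)=\bE\tau^\pi_{x,y}$ for $x\ne y$, and $m(y,y)=0$. The mean return time to
$y$ is $1/\mu(y)$, so conditioning on the first step gives
\[
1+\sum_{x'}P(x,x')m(x',y)=m(x,y)+\one\{x=y\}/\mu(y).
\]
Multiply by $\mu(y)f_\pi(y)$ and sum over $y$. The function
$h(x):=\sum_y\mu(y)f_\pi(y)m(x,y)$ then satisfies $f_\pi-\bar f=Ph-h$, and
$0\le h\le T_p\bar f$. By optional stopping for a martingale with bounded
increments, the expectation in the statement equals $\bE h(x(\sigma))-h(x(1))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{auer} P.~Auer and R.~Ortner. Logarithmic online regret bounds for
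undiscounted reinforcement learning. \emph{Advances in Neural Information
Processing Systems} 19, 49--56, 2007.

\bibitem{cho} G.~E. Cho and C.~D. Meyer. Markov chain sensitivity measured by
mean first passage times. \emph{Linear Algebra Appl.} 316:21--28, 2000.

\bibitem{cohen} S.~N. Cohen and E.~Fausti. Hyperbolic contractivity and the
Hilbert metric on probability measures. arXiv:2309.02413, 2023.

\bibitem{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory},
2nd ed., Chapter~11. Wiley, 2006.

\bibitem{hung} Y.-H. Hung, P.-C. Hsieh, A.~Mete and P.~R. Kumar. Value-biased
maximum likelihood estimation for model-based reinforcement learning in
discounted linear MDPs. arXiv:2310.11515, 2023.

\bibitem{jaksch} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for
reinforcement learning. \emph{J. Mach. Learn. Res.} 11:1563--1600, 2010.

\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision
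problems. \emph{J. Comput. System Sci.} 71:291--307, 2005.

\bibitem{kb} P.~R. Kumar and A.~Becker. A new family of optimal adaptive
controllers for Markov chains. \emph{IEEE Trans. Automat. Control} 27:137--146,
1982.

\bibitem{lr} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive
allocation rules. \emph{Adv. Appl. Math.} 6:4--22, 1985.

\bibitem{mex} Z.~Liu et al. Maximize to explore: one objective function fusing
estimation, planning, and exploration. \emph{Advances in Neural Information
Processing Systems} 36, 2023.

\bibitem{mete} A.~Mete, R.~Singh, X.~Liu and P.~R. Kumar. Reward biased maximum
likelihood estimation for reinforcement learning. \emph{Learning for Dynamics and
Control}, 2021. arXiv:2011.07738.

\bibitem{singh} R.~Singh. Reward biased maximum likelihood estimation for
learning in constrained MDPs. arXiv:2105.13919, 2021.

\bibitem{solan} E.~Solan and N.~Vieille. Perturbed Markov chains.
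arXiv:math/0306248, 2003.

\end{thebibliography}

\end{document}
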